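\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\Gab}{\mathcal G}
\newcommand{\V}{V_\beta^\infty(\varphi)}

\begin{document}

\title[Gabor phase retrieval via Fourier coefficients]{Stable Gabor phase retrieval in Gaussian shift-invariant spaces via Fourier coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of the theorem of Grohs and Liehr on the stable recovery of signals in a Gaussian shift-invariant space from their spectrogram on parallel lines. The products $c_k\overline{c_l}$ of the expansion coefficients are read off from a single period of a Fourier series, so that Riesz bases, dual generators and theta functions are not needed. The estimate we obtain is stronger than the original one: it uses only a bounded band of frequencies, and its dependence on the number and the spacing of the points where the signal is large is optimal. The same lemmas yield the inversion formula and the sampling theorems of Grohs and Liehr, the latter with fewer samples.
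\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one observes the modulus of a linear transform of a function and asks for the function itself. In infinite dimensions the solution cannot depend on the data in a uniformly stable way \cite{AG17,CCD}, so stability estimates require prior knowledge of the signal. A well-studied signal model is the shift-invariant space
$$
\V=\Big\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k): c\in\ell^\infty(\Z)\Big\},\qquad \varphi(t)=e^{-\frac{t^2}{2\sigma^2}},
$$
where $\sigma,\beta>0$. Gr\"ochenig showed that sufficiently dense samples of $|f|$ determine a real-valued $f\in\V$ up to sign, and that uniqueness fails for complex signals \cite{Gr}. For these, Grohs and Liehr obtained uniqueness results \cite{GL0} from the modulus of the Gabor transform
$$
\Gab f(x,t)=\int_\R f(y)\varphi(y-x)e^{-2\pi i ty}\,dy .
$$
In \cite{GL} they proved that the spectrogram $|\Gab f|^2$ on the lines $\frac\beta2\Z\times\R$ determines $f\in\V$ stably on every compact interval on which $|f|$ is not small for too long. They complemented this theorem by an inversion formula and by an algorithm which works with finitely many noisy samples. Cheng, Wu and Xian recently extended these results to the short-time linear canonical transform and improved the stability constant \cite{CWX}.

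The stability proofs in \cite{GL} and \cite{CWX} follow the same path. The products $f(\cdot-\omega)\overline f$ are placed in a family of auxiliary shift-invariant spaces, whose generators are shown to produce Riesz bases. The dual generators are computed in terms of a theta function and shown to decay. The biorthogonal expansion is extended from square-summable to bounded coefficients, and its coefficients are identified with Fourier transforms of the spectrogram. Finally, local estimates are chained together, with separate arguments for small and for large perturbations.

The present article works with the sequence $c$ instead. After division by a Gaussian, the spectrogram is a Fourier series in $t$, and each Fourier coefficient is one diagonal of the matrix $(c_k\overline{c_l})$ convolved with a Gaussian. We undo this convolution by Lagrange interpolation and then compare phases without ever dividing by the perturbed signal. This removes the auxiliary spaces, their duality theory and the distinction of cases. The proof of stability uses only the Fourier transform of a Gaussian, the orthogonality of exponentials and Cauchy's estimate.

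Several ingredients have predecessors. The expansion \eqref{eq:spec} of the spectrogram and its periodicity appear in \cite{GL0}, where they serve to prove uniqueness, and in \cite[Theorem 4.3]{GL}, where they serve to bound a quadrature error. In finite dimensions it is a known strategy to recover diagonals of $(c_k\overline{c_l})$ by linear means and to determine phases afterwards \cite{BEB,IVW}. The statement of Lemma \ref{lem:inverse} is classical, see \cite{Ja}; the translation of Gaussian sums into power series and infinite products, by which we prove it, is used in \cite{BBG,Gr}. The propagation of phases through the products $f(x)\overline{f(p)}$ is taken from \cite{GL}, and the comparison of two neighbouring phases in Lemma \ref{lem:phase} is the standard inequality that also appears as \cite[Lemma 4.4]{CWX}. No result of these papers is assumed below.

\subsection{Notation}

We write $T_xf=f(\cdot-x)$, $\T=\{z\in\CC:|z|=1\}$ and
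$$
\alpha=\tfrac\beta2,\qquad \psi=\varphi^2,\qquad w(t)=\pi\sigma^2e^{-2\pi^2\sigma^2t^2}.
$$
Sums without limits extend over $\Z$, and constants hidden in $\lesssim$ depend on $\sigma$ and $\beta$ alone. The letter $c$ always denotes the coefficient sequence of $f\in\V$. We measure the distance between two spectrograms by
$$
\Delta(f,g)=\sup_{n\in\Z}\int_{-1/\beta}^{1/\beta}\big||\Gab f(\alpha n,t)|^2-|\Gab g(\alpha n,t)|^2\big|\,dt .
$$
Integrating over all of $\R$ gives the larger quantity $\||\Gab f|^2-|\Gab g|^2\|_{\alpha,\infty}$ used in \cite{GL}. As in that paper, $f$ satisfies condition \textbf{(P)} with $\gamma>0$ and points $p_1,\dots,p_J$ if
\[
J\ge2,\qquad p_1<\dots<p_J,\qquad |f(p_j)|\ge\gamma\quad(1\le j\le J).\tag{\textbf{P}}
\]
Finally, let $\varphi_\omega=\varphi\,T_\omega\varphi$. Its dual generator $\widetilde{\varphi_\omega}$ is the unique function in the closed span of $(T_{\alpha n}\varphi_\omega)_n$ in $L^2(\R)$ with $\langle\widetilde{\varphi_\omega},T_{\alpha n}\varphi_\omega\rangle=\delta_{n0}$ for all $n$. It is needed to state the inversion formula and the algorithm, but plays no role in the proof of stability.

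\subsection{Main results}

We prove all four main results of \cite{GL} and list them in the same order. The first is the inversion formula.

\begin{theorem}\label{thm:A}
Suppose that $f\in\V$ and $f(p)\ne0$. With $\tau=f(p)/|f(p)|$ we have, for all $\omega\in\R$,
$$
f(p+\omega)=\tau C^{-\frac12}\sum_n\Big(\int_\R|\Gab f(\alpha n,t)|^2e^{2\pi i\omega t}\,dt\Big)T_{\alpha n}\widetilde{\varphi_\omega}(p+\omega),
$$
where $C>0$ is the value of the series at $\omega=0$.
\end{theorem}

The central result is the stability theorem. Our proof of it is independent of Theorem \ref{thm:A}.

\begin{theorem}\label{thm:B}
There is a constant $K=K(\sigma,\beta)$ with the following property. Suppose that $f\in\V$ satisfies \textbf{(P)}, and put $r=\max_j(p_{j+1}-p_j)$ and $I=[p_1-r,p_J+r]$. Then all $g\in\V$ satisfy
\begin{equation}\label{eq:main}
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le Ke^{\frac{r^2}{4\sigma^2}}\,\frac{(2J-1)\|f\|_{L^\infty(I)}+\|g\|_{L^\infty(I)}}{\gamma^2}\,\Delta(f,g).
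\end{equation}
\end{theorem}

Since $2J-1\le3(J-1)$ and $\gamma^2\ge\min\{\gamma,\gamma^3\}$, the right-hand side is at most $3K$ times
$$
(J-1)e^{\frac{r^2}{4\sigma^2}}\frac{\max\{\|f\|^2_{L^\infty(I)},\|f\|_{L^\infty(I)}+\|g\|_{L^\infty(I)}\}}{\min\{\gamma,\gamma^3\}}\big\||\Gab f|^2-|\Gab g|^2\big\|_{\alpha,\infty},
$$
which is the bound of \cite[Theorem 1.2]{GL}. Remark \ref{rem:sharp} shows that the dependence of \eqref{eq:main} on $J$ and on $r$ is optimal, and Remark \ref{rem:const} recovers the explicit constants of \cite{GL} and \cite{CWX}.

We turn to finitely many measurements. For $N,H\in\N$ and $h>0$ the data are
$$
\mathfrak S(n,k)=|\Gab f(\alpha n,hk)|^2+\eta_{n,k},\qquad |n|\le N,\ |k|\le H,
$$
with real noise of size $\|\eta\|_\infty=\max_n\sum_{|k|\le H}|\eta_{n,k}|$. Set
\begin{gather*}
Q(p,\omega)=h\sum_{|n|\le N}\sum_{|k|\le H}\mathfrak S(n,k)e^{2\pi i\omega hk}\,T_{\alpha n}\widetilde{\varphi_\omega}(p+\omega),\\
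L_j(\omega)=\frac{Q(p_j,\omega)}{\sqrt{Q(p_j,0)}},\qquad \nu_j=\frac{L_j(p_{j+1}-p_j)}{|L_j(p_{j+1}-p_j)|}.
\end{gather*}
The approximation routine of \cite{GL} is given by $\mathcal R(p_1)=L_1(0)$ and
$$
\mathcal R(x)=\nu_1\cdots\nu_{j-1}L_j(x-p_j),\qquad x\in(p_j,p_{j+1}].
$$

\begin{theorem}\label{thm:C}
There is a constant $D=D(\sigma,\beta)$ with the following property. Suppose that $f\in\V$ satisfies \textbf{(P)} with $p_j\in[-s,s]$ and $p_{j+1}-p_j\le r$. Let $0<\varepsilon\le\gamma^2$ and $\Lambda=\log\big(2+Je^{r^2/(2\sigma^2)}\|c\|_\infty^2/\varepsilon\big)$. If
$$
\frac1h\ge D\sqrt\Lambda,\qquad H\ge\frac{D\sqrt\Lambda}{h},\qquad N\ge\frac s\alpha+D\Lambda,\qquad \|\eta\|_\infty\le\frac{\varepsilon e^{-r^2/(4\sigma^2)}}{DhJ},
$$
then $\mathcal R$ is well-defined, and for some $\tau\in\T$ and all $x\in[p_1,p_J]$,
\begin{equation}\label{eq:Rbound}
|f(x)-\tau\mathcal R(x)|\le\frac{4\max\{\gamma,|f(x)|\}}{\gamma^2}\,\varepsilon .
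\end{equation}
\end{theorem}

The right-hand side is at most $4\varepsilon\max\{1,|f(x)|^2\}/\min\{\gamma,\gamma^5\}$, so this contains \cite[Theorem 1.3]{GL}, where the constants may depend on $r$ and $1/h$ has to be of order $\Lambda$ rather than $\sqrt\Lambda$. The summand $2$ merely keeps $\Lambda$ away from zero; compare the constant inside the logarithms of \cite[Theorem 4.6]{GL}. The weaker requirement on $h$ lowers the exponent of the logarithm in \cite[Theorem 1.4]{GL} from $\frac32$ to $1$.

\begin{theorem}\label{thm:D}
Suppose that $f\in\V$ satisfies $|f|\ge\gamma>0$ at the points of a partition of $\R$ with gaps at most $r$. Let $\eta=0$ and $0<\varepsilon\le\gamma^2$. For every $s>0$ the routine $\mathcal R$ attains \eqref{eq:Rbound} on $[-s,s]$ from $\mathcal N(s)\lesssim\Lambda(s+r+\Lambda)$ samples, where $\Lambda$ is formed with $6+4s/r$ in place of $J$. In particular, for large $s$,
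$$
\mathcal N(s)\lesssim\log\Big(\frac{s\|c\|_\infty^2}{\varepsilon}\Big)\Big(s+\log\Big(\frac{s\|c\|_\infty^2}{\varepsilon}\Big)\Big).
$$
\end{theorem}

\subsection{Outline}

Section \ref{sec:prelim} contains two lemmas on Gaussians. Theorem \ref{thm:B} is proved in Sections \ref{sec:coeff} and \ref{sec:stab}, and a reader interested only in stability may stop there. Theorem \ref{thm:A} follows in Section \ref{sec:dual}. Section \ref{sec:algo} treats Theorems \ref{thm:C} and \ref{thm:D}, with the discretization estimate deferred to the Appendix.

\section{Preliminaries on Gaussian shifts}\label{sec:prelim}

\subsection{Discrete deconvolution}

Since $q^{(n-m)^2}=q^{m^2}(q^{-2m})^nq^{n^2}$, inverting the convolution with a sampled Gaussian amounts to Lagrange interpolation at the nodes $q^{-2m}$.

\begin{lemma}\label{lem:inverse}
For $0<q<1$ there is a real sequence $(a_n)_{n\in\Z}$ with $a_n=O(q^{|n|})$ and
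$$
\sum_na_nq^{(n-m)^2}=\delta_{m0},\qquad m\in\Z .
$$
\end{lemma}

\begin{proof}
The function
$$
W(z)=\prod_{j\ge1}(1-q^{2j}z)(1-q^{2j}z^{-1})=\sum_nb_nz^n
$$
is holomorphic on $\CC\setminus\{0\}$ and has real Laurent coefficients $b_n=b_{-n}$. It vanishes at $q^{-2m}$ for $m\ne0$, while $W(1)>0$. Hence $a_n=q^{-n^2}b_n/W(1)$ satisfies
$$
\sum_na_nq^{(n-m)^2}=q^{m^2}W(q^{-2m})/W(1)=\delta_{m0}.
$$
Let $P=\prod_{j\ge0}(1+q^{2j})$ and $n\ge0$. On the circle $|z|=q^{-2n}$ we have
$$
|W(z)|\le P^2\prod_{j=0}^{n-1}(1+q^{-2j})\le P^3q^{-n(n-1)}.
$$
Cauchy's estimate gives $|b_n|\le P^3q^{n^2+n}$, that is, $|a_{\pm n}|\le P^3q^{n}/W(1)$.
\end{proof}

\subsection{Two expansions}

We shall use the parallelogram law in the form
\begin{equation}\label{eq:par}
\varphi(x)\varphi(y)=\psi\big(\tfrac{x+y}2\big)\psi\big(\tfrac{x-y}2\big)
\end{equation}
and the bound
\begin{equation}\label{eq:Theta}
\sum_n\psi(x-\alpha n)\le\sum_n\varphi(x-\alpha n)\le\Theta\coloneqq1+\frac{\sigma\sqrt{2\pi}}{\alpha},
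\end{equation}
which follows by comparison with an integral. To $f\in\V$ we attach the bounded matrix
$$
F_{k,l}=c_k\overline{c_l}\,\varphi(\alpha(k-l)).
$$
Both the spectrogram and the products of two values of $f$ are linear in $F$.

\begin{lemma}\label{lem:exp}
For $f\in\V$ and $x,t,p,\omega\in\R$,
\begin{align}
|\Gab f(x,t)|^2&=w(t)\sum_{k,l}F_{k,l}\,\varphi(x-\alpha(k+l))\,e^{-2\pi i\alpha(k-l)t},\label{eq:spec}\\
f(p+\omega)\overline{f(p)}&=e^{\frac{\omega^2}{4\sigma^2}}\sum_{k,l}F_{k,l}\,\psi\big(p+\tfrac\omega2-\alpha(k+l)\big)\,\varphi(\omega-\alpha(k-l)).\label{eq:prod}
\end{align}
In both series the moduli of the terms add up to at most $\Theta^2\|c\|_\infty^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:par} to $\varphi(y-\beta k)\varphi(y-x)$ and use that $\psi$ has the Fourier transform $\sqrt w$. Termwise integration gives
$$
\Gab f(x,t)=\sqrt{w(t)}\,e^{-\pi ixt}\sum_kc_k\,\psi\big(\tfrac{x-\beta k}2\big)e^{-2\pi i\alpha kt}.
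$$
Multiplying by the complex conjugate and using \eqref{eq:par} again yields \eqref{eq:spec}. Formula \eqref{eq:prod} follows from two more instances of \eqref{eq:par}, in which $y=\alpha(k-l)$:
\begin{align}
\varphi(p+\omega-\beta k)\varphi(p-\beta l)&=\psi\big(p+\tfrac\omega2-\alpha(k+l)\big)\psi\big(\tfrac\omega2-y\big),\notag\\
\varphi(y)\varphi(\omega-y)&=e^{-\frac{\omega^2}{4\sigma^2}}\psi\big(\tfrac\omega2-y\big).\label{eq:par2}
\end{align}
The last claim follows from \eqref{eq:Theta}, because $(k,l)\mapsto(k+l,k-l)$ is injective.
\end{proof}

\section{Phase retrieval from parallel lines}

\subsection{Reconstruction of the coefficients}\label{sec:coeff}

We solve \eqref{eq:spec} for $F$ and insert the result into \eqref{eq:prod}.

\begin{proposition}\label{prop:lin}
There is a constant $K=K(\sigma,\beta)$ such that for all $f,g\in\V$ and $p,\omega\in\R$,
$$
\big|f(p+\omega)\overline{f(p)}-g(p+\omega)\overline{g(p)}\big|\le Ke^{\frac{\omega^2}{4\sigma^2}}\Delta(f,g).
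$$
\end{proposition}

\begin{proof}
Let $q=\varphi(\beta)$ and fix $k,l\in\Z$. By \eqref{eq:spec}, $|\Gab f(x,\cdot)|^2/w$ is an absolutely convergent Fourier series of period $1/\alpha=2/\beta$. On the line $x=\alpha(k+l+2n)$ it has the Fourier coefficient
$$
\alpha\int_{-1/\beta}^{1/\beta}\frac{|\Gab f(\alpha(k+l+2n),t)|^2}{w(t)}\,e^{2\pi i\alpha(k-l)t}\,dt=\sum_mF_{k+m,l+m}\,q^{(n-m)^2}.
$$
Multiply by the number $a_n$ of Lemma \ref{lem:inverse} and sum over $n$. As $a\in\ell^1(\Z)$ and $F$ is bounded, the sums can be interchanged, and the right-hand side becomes $F_{k,l}$. Subtracting the same formula for the matrix $G$ of $g$ gives
$$
|F_{k,l}-G_{k,l}|\le\frac{\alpha\|a\|_1}{w(1/\beta)}\,\Delta(f,g).
$$
By \eqref{eq:prod} and \eqref{eq:Theta}, the claim holds with $K=\alpha\Theta^2\|a\|_1/w(1/\beta)$.
\end{proof}

\subsection{Stability}\label{sec:stab}

It remains to pass from products to values. For Theorem \ref{thm:B}, all functions $g_j$ in the next lemma are restrictions of $g$. Allowing them to differ lets the lemma cover the routine $\mathcal R$ as well.

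\begin{lemma}\label{lem:phase}
Suppose that $f:\R\to\CC$ satisfies \textbf{(P)}. For $1\le j\le J$ let $g_j$ be a function on a set $I_j\subset\R$ containing $p_j$ such that
$$
\big|f(x)\overline{f(p_j)}-g_j(x)\overline{g_j(p_j)}\big|\le B,\qquad x\in I_j .
$$
For $j<J$ assume that $p_{j+1}\in I_j$ and that $g_j(p_{j+1})$ is a nonnegative multiple of $g_{j+1}(p_{j+1})$. Then there is a $\tau\in\T$ such that for all $j$ and all $x\in I_j$,
$$
|f(x)-\tau g_j(x)|\le\frac{B}{\gamma^2}\big(\gamma+|g_j(x)|+2(j-1)|f(x)|\big).
$$
\end{lemma}

\begin{proof}
Put $u_j=|f(p_j)|$ and $v_j=|g_j(p_j)|$, and choose $\tau_j\in\T$ with $\tau_jg_j(p_j)/f(p_j)\ge0$. The hypothesis then reads
\begin{equation}\label{eq:uv}
|u_jf(x)-v_j\tau_jg_j(x)|\le B,\qquad x\in I_j .
\end{equation}
At $x=p_j$ it says $|u_j^2-v_j^2|\le B$, so $|u_j-v_j|\le B/\gamma$. Replacing $v_j$ by $u_j$ in \eqref{eq:uv} and dividing by $u_j\ge\gamma$ therefore gives
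$$
|f(x)-\tau_jg_j(x)|\le\frac B{\gamma^2}\big(\gamma+|g_j(x)|\big).
$$
At $x=p_{j+1}$ we divide \eqref{eq:uv} by $|u_jf(p_{j+1})|$ and obtain $|1-\rho\tau_j\overline{\tau_{j+1}}|\le B/\gamma^2$ for some $\rho\ge0$. Then also $|1-\rho|\le B/\gamma^2$, and hence $|\tau_j-\tau_{j+1}|\le2B/\gamma^2$. The claim follows with $\tau=\tau_1$, since
\[
|f(x)-\tau_1g_j(x)|=|\overline{\tau_1}f(x)-g_j(x)|\le|f(x)-\tau_jg_j(x)|+|\tau_1-\tau_j||f(x)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
By Proposition \ref{prop:lin}, Lemma \ref{lem:phase} applies with $I_j=[p_j-r,p_j+r]$, $g_j=g|_{I_j}$ and $B=Ke^{r^2/(4\sigma^2)}\Delta(f,g)$. The intervals $I_j$ cover $I$, and $\gamma\le\|f\|_{L^\infty(I)}$. This gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Optimality]\label{rem:sharp}
In each of the following examples, $I$ contains two points at which $f$ takes the same value, at least $1$, while $g$ takes opposite values. The left-hand side of \eqref{eq:main} is thus at least $1$.
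\begin{enumerate}
\item Let $f=\sum_kT_{\beta k}\varphi$, $g=\sum_ke^{\pi ik/(J-1)}T_{\beta k}\varphi$, $p_j=\beta j$ and $\gamma=1$. The two points are $p_1$ and $p_J$. Here $|F_{k,l}-G_{k,l}|\le\frac{\pi|k-l|}{J-1}\varphi(\alpha(k-l))$, so \eqref{eq:spec} gives $\Delta(f,g)\lesssim1/J$.
\item Let $r\in\beta\N$ and take the pair $f,g=T_r\varphi\pm T_{-r}\varphi$ of \cite{AG21}, with $J=2$, $p_2=-p_1=r/2$ and $\gamma=e^{-r^2/(8\sigma^2)}$. The two points are $\pm r$. The matrix $F-G$ has two nonzero entries, both equal to $2\varphi(r)$, so $\Delta(f,g)\lesssim e^{-r^2/(2\sigma^2)}$.
\end{enumerate}
In both cases the right-hand side of \eqref{eq:main} is $\lesssim1$. Hence neither $2J-1$ nor $e^{r^2/(4\sigma^2)}$ can be replaced there by a factor of smaller order.
\end{remark}

\subsection{The inversion formula}\label{sec:dual}

From now on let $q=\varphi(\alpha)$, let $(a_n)_n$ be the corresponding sequence of Lemma \ref{lem:inverse}, and set
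$$
\kappa=\sigma\sqrt{\pi/2},\qquad \widetilde\psi=\frac1\kappa\sum_na_nT_{\alpha n}\psi .
$$
Since $\langle T_{\alpha n}\psi,T_{\alpha m}\psi\rangle=\kappa q^{(n-m)^2}$, the lemma gives
\begin{equation}\label{eq:dual}
\langle\widetilde\psi,T_{\alpha m}\psi\rangle=\delta_{m0},\qquad \kappa\sum_nq^{(n-m)^2}T_{\alpha n}\widetilde\psi=T_{\alpha m}\psi .
\end{equation}
We have $\varphi_\omega=e^{-\omega^2/(4\sigma^2)}T_{\omega/2}\psi$ by \eqref{eq:par2}. The first identity in \eqref{eq:dual} therefore shows that $\widetilde{\varphi_\omega}=e^{\omega^2/(4\sigma^2)}T_{\omega/2}\widetilde\psi$, that is,
\begin{equation}\label{eq:dualomega}
T_{\alpha n}\widetilde{\varphi_\omega}(p+\omega)=e^{\frac{\omega^2}{4\sigma^2}}\,\widetilde\psi\big(p+\tfrac\omega2-\alpha n\big).
\end{equation}
Moreover, $\widetilde\psi$ is real and $K_0\coloneqq\sup_x\sum_n|\widetilde\psi(x-\alpha n)|\le\Theta\|a\|_1/\kappa$.

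\begin{proof}[Proof of Theorem \ref{thm:A}]
The Fourier transform of $w$ is $\kappa\varphi$, so \eqref{eq:spec} yields
\begin{equation}\label{eq:An}
\begin{split}
A_n(\omega)&\coloneqq\int_\R|\Gab f(\alpha n,t)|^2e^{2\pi i\omega t}\,dt\\
&=\kappa\sum_{k,l}F_{k,l}\,q^{(n-k-l)^2}\varphi(\omega-\alpha(k-l)).
\end{split}
\end{equation}
Multiply by \eqref{eq:dualomega} and sum over $n$. The triple series converges absolutely because $K_0<\infty$, and the second identity in \eqref{eq:dual} turns it into the right-hand side of \eqref{eq:prod}. Thus, for all $p,\omega\in\R$,
\begin{equation}\label{eq:inv}
f(p+\omega)\overline{f(p)}=\sum_nA_n(\omega)\,T_{\alpha n}\widetilde{\varphi_\omega}(p+\omega).
\end{equation}
In particular $C=|f(p)|^2$, and it remains to divide by $\overline{f(p)}$.
\end{proof}

\begin{remark}[Explicit constants]\label{rem:const}
By \eqref{eq:inv} and \eqref{eq:dualomega}, Proposition \ref{prop:lin} also holds with $K_0\||\Gab f|^2-|\Gab g|^2\|_{\alpha,\infty}$ in place of $K\Delta(f,g)$, and hence so does Theorem \ref{thm:B}. In the notation of \cite{GL}, $K_0=\sqrt2\,C(\sigma,\beta)$. We obtain \cite[Theorem 3.10]{GL} with the constant $3K_0$ instead of $\frac{32}3K_0$. Since $2J-1\le\frac{16}3\lceil J/2\rceil$, we also obtain the Gabor case of \cite[Theorem 4.2]{CWX}.
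\end{remark}

\section{Approximation from finitely many samples}\label{sec:algo}

\subsection{The error of the routine $\mathcal R$}

The function $Q$ is a discretization of the series \eqref{eq:inv}. Its error has four sources: truncation in time, aliasing, truncation in frequency, and noise.

\begin{lemma}\label{lem:disc}
Let $f\in\V$ and $\lambda=\alpha/(2\sigma^2)$. If $p$ and $p+\omega$ lie in $[-s,s]$, then
\begin{multline*}
\big|Q(p,\omega)-f(p+\omega)\overline{f(p)}\big|\\
\lesssim e^{\frac{\omega^2}{2\sigma^2}}\|c\|_\infty^2\Big(e^{-\lambda(\alpha N-s)}+\frac1{e^{1/(8\sigma^2h^2)}-1}+e^{-2(\pi\sigma Hh)^2}\Big)+e^{\frac{\omega^2}{4\sigma^2}}h\|\eta\|_\infty .
\end{multline*}
\end{lemma}

The proof is given in Section \ref{sec:app}.

\begin{proof}[Proof of Theorem \ref{thm:C}]
Since $\Lambda\ge\log2$, the hypotheses bound the bracket in Lemma \ref{lem:disc} by $\theta e^{-\Lambda}$, where $\theta=\theta(D,\sigma,\beta)\to0$ as $D\to\infty$. For $|\omega|\le r$ the error in that lemma is therefore $\lesssim(\theta+1/D)\varepsilon/J$. Fix $D$ so large that it is at most $B\coloneqq\varepsilon/J$, and note that $B\le\gamma^2/2$.

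The real numbers $Q(p_j,0)$ and $|Q(p_j,p_{j+1}-p_j)|$ are then at least $\gamma^2/2$, so $\mathcal R$ is well-defined. Let $I_j=[p_j,p_{j+1}]$ for $j<J$, let $I_J=\{p_J\}$, and put $g_j(x)=\nu_1\cdots\nu_{j-1}L_j(x-p_j)$. Then $g_j(x)\overline{g_j(p_j)}=Q(p_j,x-p_j)$, and both $g_j(p_{j+1})$ and $g_{j+1}(p_{j+1})$ are positive multiples of $\nu_1\cdots\nu_j$. Hence Lemma \ref{lem:phase} applies. For $x\in[p_1,p_J]$ write $E=|f(x)-\tau\mathcal R(x)|$. As $|\mathcal R(x)|\le|f(x)|+E$, we find
$$
E\le\frac B{\gamma^2}\big(E+\gamma+(2J-1)|f(x)|\big)\le\frac E2+\frac{2\varepsilon}{\gamma^2}\max\{\gamma,|f(x)|\},
$$
which gives \eqref{eq:Rbound}.
\end{proof}

\subsection{The number of samples}

To count samples we thin out the partition, as is done in \cite{GL}.

\begin{proof}[Proof of Theorem \ref{thm:D}]
Take the partition points from the last one in $(-\infty,-s]$ to the first one in $[s,\infty)$; they lie in $[-s-r,s+r]$. Delete interior points as long as all gaps stay at most $r$. The remaining points $p_1<\dots<p_J$ satisfy $p_{j+2}-p_j>r$, so $J\le6+4s/r$. Theorem \ref{thm:C} applies on $[-s-r,s+r]$ with
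$$
h=\frac1{D\sqrt\Lambda},\qquad H=\lceil D^2\Lambda\rceil,\qquad N=\Big\lceil\frac{s+r}\alpha+D\Lambda\Big\rceil,
$$
and this grid has $(2H+1)(2N+1)\lesssim\Lambda(s+r+\Lambda)$ points. For large $s$ we have $r\le s$ and $\Lambda\le2\log(s\|c\|_\infty^2/\varepsilon)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:disc}}\label{sec:app}

\begin{proof}
By Lemma \ref{lem:exp}, and by \eqref{eq:An} together with \eqref{eq:par2} and \eqref{eq:Theta},
\begin{equation}\label{eq:decay}
|\Gab f(x,t)|^2\le\Theta^2\|c\|_\infty^2w(t),\qquad |A_n(\omega)|\le\kappa\Theta^2\|c\|_\infty^2e^{-\frac{\omega^2}{4\sigma^2}} .
\end{equation}
We compare $Q(p,\omega)$ with \eqref{eq:inv} term by term.

\textbf{Step 1: The terms with $|n|>N$.} Since $|a_n|\lesssim q^{|n|}=e^{-\lambda|\alpha n|}$,
$$
e^{\lambda|x|}|\widetilde\psi(x)|\lesssim\sum_ne^{\lambda|x-\alpha n|}\psi(x-\alpha n)\lesssim1 .
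$$
By \eqref{eq:dualomega}, \eqref{eq:decay} and $|p+\frac\omega2|\le s$, these terms contribute
$$
\lesssim\|c\|_\infty^2\sum_{|n|>N}e^{-\lambda(\alpha|n|-s)}\lesssim\|c\|_\infty^2e^{-\lambda(\alpha N-s)}.
$$

\textbf{Step 2: The terms with $|n|\le N$.} Poisson's summation formula holds for every continuous function which, together with its Fourier transform, has Gaussian decay. By \eqref{eq:decay} it gives
$$
h\sum_k|\Gab f(\alpha n,hk)|^2e^{2\pi i\omega hk}=A_n(\omega)+\sum_{m\ne0}A_n\big(\omega+\tfrac mh\big).
$$
From $(\omega+\frac mh)^2\ge\frac{m^2}{2h^2}-\omega^2\ge\frac{|m|}{2h^2}-\omega^2$ and \eqref{eq:decay} we get
$$
\sum_{m\ne0}\big|A_n\big(\omega+\tfrac mh\big)\big|\lesssim\frac{\|c\|_\infty^2\,e^{\omega^2/(4\sigma^2)}}{e^{1/(8\sigma^2h^2)}-1}.
$$
Discarding the samples with $|k|>H$ changes the sum over $k$ by at most
$$
2\Theta^2\|c\|_\infty^2\int_{Hh}^\infty w(t)\,dt\lesssim\|c\|_\infty^2e^{-2(\pi\sigma Hh)^2},
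$$
and the noise changes it by at most $h\|\eta\|_\infty$. These three bounds do not depend on $n$. Multiplying their sum by $\sum_n|T_{\alpha n}\widetilde{\varphi_\omega}(p+\omega)|\le K_0e^{\omega^2/(4\sigma^2)}$ and adding the contribution of Step 1 proves the lemma.
\end{proof}

\end{document}
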